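# A Short Proof of the High-Dimensional Dynamics of Extensive-Width Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Biroli and Bach describe the training of a quadratic network, with width of order $d$ and sample size of order $d^2$, by a system of dynamical mean-field equations. Their derivation is a formal path-integral calculation. We give a short rigorous proof that gradient flow and Langevin dynamics follow this system on every time interval on which it has a regular solution. The proof covers arbitrary label channels and smooth, possibly nonconvex, costs and regularizers. It rests on one observation: the mean-field system is the training dynamics itself, with the data operator replaced by another bounded operator. We also construct regular solutions for short times, and for all times when the temperature is positive and the cost is strongly convex.

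## 1 Introduction

Dynamical mean-field theory (DMFT) replaces the random data of a learning problem by Gaussian noise and memory terms. Martin, Biroli and Bach (2026), cited below as MBB, obtain such a description for quadratic networks of extensive width. It is their main result (MBB, Section 3.1.1), and their long-time predictions are drawn from it under a further ansatz.

**The path-integral derivation.** MBB introduce conjugate fields, average a dynamical partition function, take a saddle point over two-time covariances, and invert a block covariance kernel. They point out that several of these steps are not rigorous.

**The obstacle to a proof.** The drift is cubic in the weight matrix. In the normalized Frobenius norm it is not Lipschitz uniformly in $d$, even on bounded sets, because a few singular values may be large. Limit theorems for Lipschitz iterations therefore do not apply directly.

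### 1.1 Related Works

We know of no earlier rigorous proof of the claim of MBB. At finite width, Celentano et al. (2021) discretize time, reduce to approximate message passing, and pass to the limit in the discrete kernels. Gerbelot et al. (2024) and Reeves (2025) treat non-separable iterations in discrete time. Other approaches use the cavity method (Dandi et al., 2026) or Gaussian comparison (Panahi, 2026; Bosch, 2026).

Several of our ingredients are borrowed.

- Our coupling is a form of the conditioning of Bolthausen (2014), closest to Lu (2021) and Reeves (2025). Adding small noise to avoid degeneracy comes from Berthier et al. (2020).
- The action of a Gaussian matrix is split into a Gaussian part and an adjoint part in Yang (2020) and Chizat et al. (2024). Chaintron et al. (2026) recover the DMFT of residual networks from a Hilbert-space description by integration by parts. See also the operator representations in arXiv:2612.28452.
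- Our stability estimate combines weak–strong uniqueness (Dafermos, 1979) with restricted strong convexity (Negahban and Wainwright, 2011).
- Bounding a response through the Brownian noise follows Ben Arous et al. (2006).

### 1.2 Contributions

The proof has three steps and uses only textbook probability.

1. **Operator form.** One integration by parts turns the DMFT system into the training dynamics for a bounded operator $\mathcal A$. The response functions play no further role.
2. **Coupling.** From the effective noises we build Gaussian data for which the effective process almost solves the training equations.
3. **Stability.** The true trajectory stays near this approximate solution. No bound on its operator norm is needed.

There is no functional integral, saddle point or kernel inversion. We also use no state-evolution theorem and no limit of discrete response kernels.

## 2 Setting

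### 2.1 Notation and Conventions

For matrices with $d$ rows, let $\langle A,B\rangle=\operatorname{tr}(AB^\top)/d$. On $\mathbb R^n$, let $\langle v,w\rangle=\frac1n\sum_kv_kw_k$. Both norms are written $|\cdot|$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2=(\mathbb E|\cdot|^2)^{1/2}$.

We write $\mathcal S_d$ for the symmetric matrices and $\tau(S)=\operatorname{tr}(S)/d$. For $S\succeq0$ we have $\tau(S)\le|S|$ and $|\langle A,S\rangle|\le\|A\|\tau(S)$. Scalar functions act entrywise on vectors. Constants $c,C>0$ do not depend on $d$, which is always taken large. "Whp" means with probability tending to one.

### 2.2 Model and Optimization

Let $X_1,\dots,X_n$ be independent GOE matrices, with entry variances $(1+\delta_{ij})/d$. The data operator and its adjoint are
$$\mathcal XZ=(\operatorname{tr}X_kZ)_{k\le n},\qquad \mathcal X^*g=\frac dn\sum_kg_kX_k .$$
In orthonormal bases, $\mathcal X$ has independent $\mathcal N(0,2/n)$ entries.

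Given a teacher $Z^*\in\mathcal S_d$, the labels are $z_k=\varphi(y_k^*,u_k)$, where $y_k^*=\operatorname{tr}X_kZ^*$. The $u_k$ are independent uniform variables and $\varphi$ is measurable, so every channel is allowed. The training loss is $\mathcal L(y)=\frac1{2n}\sum_k\ell(y_k,z_k)$. Starting from $W_0\in\mathbb R^{d\times m}$, the dynamics is
$$dW=-MW\,dt-\nabla\Omega(W)\,dt+db,\qquad M=\mathcal X^*\ell'(y,z),\quad y=\mathcal XZ,\quad Z=WW^\top. \tag{1}$$
Here $b=B/\sqrt{\beta d}$, with $B$ a standard Brownian matrix independent of the data and $\beta\in(0,\infty]$. Gradient flow is the case $\beta=\infty$.

### 2.3 High-Dimensional Limit

**Assumption 1.**

- *Scaling.* The ratios $\alpha=n/d^2$ and $m/d$ have finite positive limits.
- *Teacher and initialization.* $Z^*$ and $W_0$ are deterministic, $\|Z^*\|+\|W_0\|\le C$, and $Q_*=|Z^*|^2\ge c$. Random choices are handled by conditioning on them.
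- *Cost.* $\ell\ge0$ and $\mathbb E\,\ell(0,z_1)^2\le C$. The second derivative $\ell''$ in $y$ is bounded and Lipschitz in $y$, uniformly in $z$.
- *Regularization.* $\Omega$ is $C^2$, $\nabla\Omega$ is $C$-Lipschitz for $|\cdot|$, and $\|\nabla\Omega(W)\|\le C(1+\|W\|)$.

Under this scaling, $\|\mathcal X\|\le C$ except with probability $e^{-cd^2}$.

MBB leave the smoothness of $\ell$ and $\Omega$ unspecified, and assume convergence of the spectral distribution of $W_0W_0^\top$ rather than a norm bound. Some bound is needed, since one eigenvalue of size $d$ already makes the variance of $y_k(0)$ diverge.

## 3 Main Results

### 3.1 General High-Dimensional Equations

The effective system consists of a matrix process started at $W_0$, with $\bar Z=\bar W\bar W^\top$, and an independent scalar label process:
$$d\bar W=-\bar M\bar W\,dt-\nabla\Omega(\bar W)\,dt+db,\qquad \bar M(t)=\int_{[0,t]}\Gamma(t,ds)\bar Z(s)-r(t)Z^*-\mathcal H(t), \tag{2}$$
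$$\bar y(t)=\zeta(t)-\frac2\alpha\int_0^tR_Z(t,s)\bar g(s)\,ds,\qquad \bar g=\ell'(\bar y,z),\quad z=\varphi(y^*,u). \tag{3}$$
The noises $b$, $\mathcal H$, $(\zeta,y^*)$ and $u$ are independent. Both $\mathcal H$ and $(\zeta,y^*)$ are centered Gaussian, with
$$\begin{gathered}\mathbb E\,\mathcal H_{ij}(t)\mathcal H_{kl}(s)=\tfrac1{2d}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\mathcal K_Z(t,s),\\ \mathbb E\,\zeta(t)\zeta(s)=2C_Z(t,s),\qquad\mathbb E\,\zeta(t)y^*=2m_Z(t),\qquad\mathbb E\,y^{*2}=2Q_*.\end{gathered}\tag{4}$$
The self-consistency conditions are
$$\begin{gathered}C_Z(t,s)=\mathbb E\langle\bar Z(t),\bar Z(s)\rangle,\qquad m_Z(t)=\mathbb E\langle\bar Z(t),Z^*\rangle,\\ \mathcal K_Z(t,s)=\tfrac2\alpha\mathbb E\,\bar g(t)\bar g(s),\qquad Q_*r(t)=\textstyle\int\Gamma(t,ds)m_Z(s)-\mathbb E\,\bar g(t)y^*.\end{gathered}\tag{5}$$
To define the responses, let $(S_a)$ be a basis of $\mathcal S_d$ with $\operatorname{tr}S_aS_{a'}=\delta_{aa'}$. For every continuous $\psi$, we require
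$$\begin{aligned}\int_0^t R_Z(t,s)\psi(s)\,ds&=\frac1{d^2}\sum_a\partial_\lambda\mathbb E\operatorname{tr}\big(S_a\bar Z^{\mathcal H+\lambda\psi S_a}(t)\big),\\ \int\Gamma(t,ds)\psi(s)&=2\,\partial_\lambda\mathbb E\,\bar g^{\,\zeta+\lambda\psi}(t).\end{aligned} \tag{6}$$
Superscripts indicate a shift of the noise, with the scalar functions held fixed. Derivatives are taken at $\lambda=0$. Linearizing (3) gives
$$\Gamma(t,ds)=\gamma(t)\delta_t(ds)+\Gamma_0(t,s)\,ds,\qquad\gamma(t)=2\,\mathbb E\,\ell''(\bar y(t),z).$$

A solution on $[0,T]$, given for all large $d$, is **regular** if the following hold uniformly in $d$:

- the functions $C_Z,m_Z,R_Z,\mathcal K_Z,r,\gamma,\Gamma_0$ are bounded and Hölder continuous;
- $\gamma\ge c>0$.

The second condition says that the cubic term $-\gamma\bar W\bar W^\top\bar W$ in (2) damps large singular values. It is automatic for strongly convex costs, but does not require convexity.

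**Theorem 1.** *Under Assumption 1, consider a regular solution on $[0,T]$. One can couple (1) with $\bar W$ and $n$ independent copies of the label process, carrying the same labels $(y_k^*,z_k)$ as (1), so that*
$$\sup_{t\le T}\big(|W(t)-\bar W(t)|+|Z(t)-\bar Z(t)|+|y(t)-\bar y(t)|\big)\to0$$
*in probability. Here $\bar y(t)$ is the vector of copies, and it is independent of $\bar W$. Moreover, in probability and uniformly in $t\le T$,*
$$|Z(t)-Z^*|^2-\mathbb E|\bar Z(t)-Z^*|^2\to0,\qquad\mathcal L(y(t))-\tfrac12\mathbb E\,\ell(\bar y_1(t),z_1)\to0. \tag{7}$$

In particular, a uniformly chosen coordinate of $y$ has asymptotically the finite-dimensional laws of (3). The theorem is proved in Appendices B and C.

MBB take the existence of a solution for granted. The next result, proved in Appendix D, supplies one. We call the setting *strongly convex* if $\ell''\ge c$ and every moment of $\ell(0,z_1)$ is bounded in $d$. The quadratic cost with Gaussian label noise is an example.

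**Proposition 2.** *Let Assumption 1 hold.*

1. *If $\mathbb E\,\ell''(y_1(0),z_1)\ge c$, a regular solution exists on some interval $[0,T_0]$, with $T_0>0$ independent of $d$.*
2. *In the strongly convex setting, (7) also holds for the expected error and the expected loss. If in addition $\beta<\infty$, a regular solution exists for every $T$.*

### 3.2 Correspondence of the Equations

MBB (Appendix C.2) write the system using the inverse $R=R_Z^{-1}$, whose existence they assume. Whenever this inverse makes sense, the two forms agree. In operator notation, set
$$\mathsf m=Rm_Z/Q_*,\qquad \eta=\mathsf m\,y^*-R\zeta .$$
Then $\eta$ is independent of $y^*$, with covariance $\mathcal K_y=2R(C_Z-m_Zm_Z^\top/Q_*)R^\top$. Applying $R$ to (3) gives their label equation
$$R\bar y+\eta-\mathsf m\,y^*+\tfrac2\alpha\bar g=0 .$$
Let $R_y=-\partial\,\mathbb E\bar y/\partial\eta$, $C_y=\mathbb E\,\bar y\bar y^\top$ and $m_y=\mathbb E\,\bar yy^*$. Solve this equation for $\bar g$, substitute in (5) and (6), and use the Gaussian identity $\mathbb E\,\bar y\eta^\top=-R_y\mathcal K_y$. This gives their remaining formulas:
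$$\begin{gathered}\Gamma=\alpha(R-RR_yR),\qquad r=\alpha\Big(\frac{Rm_y}{2Q_*}-RR_y\mathsf m\Big),\\ \mathcal K_Z=\frac\alpha2\Big(\tfrac12RC_yR^\top-RR_y\mathcal K_y-Rm_y\mathsf m^\top+\tfrac12\mathcal K_y+Q_*\mathsf m\mathsf m^\top\Big)+\text{transpose}.\end{gathered}$$

### 3.3 Quadratic Cost and Gaussian Label Noise

Take $\ell=\frac12(y-z)^2$ and additive label noise of variance $\Delta$. With $\tilde R=(I+\frac2\alpha R_Z)^{-1}$, equation (3) reads $\bar y-z=\tilde R(\zeta-z)$. Then (5) and (6) give $\Gamma=2\tilde R$, $r=2\tilde R\mathbf 1$ and $\mathcal H=2\tilde R\mathcal G$. The process $\mathcal G$ has the covariance (4), with $\mathcal K_Z$ replaced by
$$\alpha^{-1}\big(C_Z(t,s)-m_Z(t)-m_Z(s)+Q_*+\Delta/2\big).$$
Thus $-\bar M=2\tilde R(\mathcal G+Z^*-\bar Z)$, and the response of $\bar Z$ to a shift of $\mathcal G$ is $2R_Z\tilde R=\alpha(I-\tilde R)$. This is the system of MBB, Section 3.1.3.

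## 4 Conclusion and Perspectives

The equations of MBB describe the training dynamics for as long as they have a regular solution. We do not prove that such a solution exists for all times when $\beta=\infty$, or outside the strongly convex setting. Nor do we treat times after $\gamma$ vanishes. The steady-state ansatz and the Gaussian-equivalence conjecture of MBB are separate questions, not addressed here.

## A Guide to the Appendices

Appendix B contains two elementary estimates. Appendix C proves Theorem 1 in the three steps of Section 1.2. Appendix D proves Proposition 2 and is not needed for the theorem.

## B Technical Background

**Lemma 3.** *Let $\theta=1+\sup_t\|\mathcal H(t)\|+\sup_t\|b(t)\|^2$. For regular coefficients, the solution of (2) satisfies*
$$\sup_{t\le T}\big(\|\bar W\|^2+\|\bar M\|\big)\le C\theta,\qquad\mathbb P(\theta>x)\le e^{-cdx}\quad(x\ge C).$$
*The constants depend on the coefficients only through $\inf\gamma$ and upper bounds on $\gamma$, $|r|$, $\mathcal K_Z$ and $\int_0^t\Gamma_0(t,s)^2ds$. The Hölder constants affect only how large $d$ must be.*

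*Proof.* For unit vectors $v,v'$, the Gaussian processes $\sqrt d\,v^\top\mathcal H(t)v'$ and $\sqrt d\,v^\top b(t)v'$ have bounded variance and Hölder covariance. The Borell–TIS inequality and a union bound over $1/4$-nets of the spheres give the tail estimate.

Set $V=\bar W-b$, $\mu=\|V\|$ and $q(t)=\theta+(\int_0^t\mu^4)^{1/2}$. Then $\|\bar M-\gamma\bar Z\|\le Cq$. For almost every $t$, we have $\dot\mu=v^\top\dot Vv'$, with $v,v'$ top singular vectors of $V$. Since $v^\top VV^\top Vv'=\mu^3$,
$$\dot\mu\le-\gamma\mu^3+C(\mu^2q^{1/2}+\mu q+q^{3/2}).$$
The right side is negative when $\mu^2$ exceeds a large multiple of $q$. As $q$ is nondecreasing, $\mu^2\le Cq$ throughout. Hence $\mu^4\le C(\theta^2+\int_0^t\mu^4)$, and Grönwall's inequality concludes. ∎

**Lemma 4.** *Given $c_0,C_0>0$, there are $\rho_0,c,C>0$ with the following property. Fix $w\in[-C_0,C_0]^n$ with average at least $c_0$. With probability at least $1-e^{-cd^2}$,*
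$$\langle w',(\mathcal XS)^2\rangle\ge c|S|^2-C\tau(S)^2$$
*for all $S\succeq0$ and all $w'\in[-C_0,C_0]^n$ with $|w'-w|\le\rho_0$.*

*Proof.* By homogeneity, take $|S|=1$. Let $\delta$ be a small constant. The left side is at least $-C_0\|\mathcal X\|^2$, so a large $C$ handles the case $\tau(S)\ge\delta$.

Over the remaining matrices, $\mathbb E\sup_S\operatorname{tr}(SX_1)\le\delta d\,\mathbb E\|X_1\|\le C\delta d$. Sudakov's minoration therefore gives a $\sqrt\delta$-net of them of size $e^{C\delta d^2}$.

For fixed $S$, the vector $x=\mathcal XS$ has independent $\mathcal N(0,2)$ entries. Choose $\Lambda$ with $\mathbb E\,x_1^2\mathbf 1_{|x_1|>\Lambda}\le c_0/(8C_0)$. By Bernstein's inequality, except with probability $e^{-cn}$,
$$\langle w,x^2\rangle\ge\tfrac32c_0,\qquad\langle\mathbf 1_{|x|>\Lambda},x^2\rangle\le c_0/(4C_0).$$
Then $\langle w',x^2\rangle\ge c_0-\Lambda^2\rho_0=c_0/2$ for $\rho_0=c_0/(2\Lambda^2)$. For small $\delta$, a union bound covers the net. Leaving the net costs at most $2C_0\|\mathcal X\|^2\sqrt\delta\le c_0/4$. ∎

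## C Proof of the High-Dimensional Dynamics

### C.1 Operator Form of the Equations

Realize the matrix process and the label process on two separate probability spaces. Add countably many spare independent GOE matrices to the first, and spare standard normal variables to the second. Let $\mathfrak M$ be the $\mathcal S_d$-valued $L^2$ space of the first, and $\mathfrak L$ the scalar $L^2$ space of the second. Both are separable. Set
$$JZ^*=y^*,\qquad J\bar Z(t)=\zeta(t),\qquad K\bar g(t)=-\mathcal H(t).$$
By (4) and (5), these rules define linear maps on the closed spans. Their values are jointly centered Gaussian, and
$$\mathbb E[JU\,JU']=2\,\mathbb E\langle U,U'\rangle,\qquad\mathbb E\,(Kv)_{ij}(Kv')_{kl}=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{\alpha d}\,\mathbb E[vv'].$$
Extend them to $J:\mathfrak M\to\mathfrak L$ and $K:\mathfrak L\to\mathfrak M$ with the same properties. To do so, send orthonormal bases of the orthogonal complements to rescaled spare variables, leaving infinitely many unused. Both maps have norm at most $C$. Define
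$$\mathcal A=J+K^*,\qquad\text{so that}\qquad\mathcal A^*=K+J^*.$$

**Lemma 5.** *For all $t$, $\ \bar y(t)=\mathcal A\bar Z(t)$ and $\bar M(t)=\mathcal A^*\bar g(t)$. That is, (2)–(3) is (1) with $\mathcal X$ replaced by $\mathcal A$.*

*Proof.* We use the Cameron–Martin formula: if a process $G$ and a real variable $\chi$ are jointly centered Gaussian and $F(G)\in L^2$, then
$$\mathbb E[\chi F(G)]=\partial_\lambda\mathbb E\,F\big(G+\lambda\mathbb E[\chi G]\big)\big|_{\lambda=0}.$$

For $v\in\mathfrak L$, take $\chi=\operatorname{tr}(S_aKv)$. It shifts $\mathcal H(s)$ by $-\frac2{\alpha d}\mathbb E[v\bar g(s)]S_a$. Summing over $a$ and using (6),
$$\mathbb E\langle\bar Z(t),Kv\rangle=-\frac2\alpha\int_0^tR_Z(t,s)\,\mathbb E[v\bar g(s)]\,ds .$$
So $K^*\bar Z=\bar y-\zeta$, which is the first identity.

For $U\in\mathfrak M$ orthogonal to $Z^*$, take $\chi=JU$. It shifts $\zeta(s)$ by $2\mathbb E\langle U,\bar Z(s)\rangle$ and does not shift $y^*$. By (6),
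$$\mathbb E[\bar g(t)JU]=\mathbb E\Big\langle U,\int\Gamma(t,ds)\bar Z(s)-r(t)Z^*\Big\rangle .$$
For $U=Z^*$, this equality is the definition of $r$. So $J^*\bar g=\bar M+\mathcal H$, which is the second identity. ∎

### C.2 Gaussian Coupling

Take one copy of the matrix probability space, $n$ copies of the label probability space, and an operator $\mathcal X'$ distributed as $\mathcal X$, all independent. An element of $\mathfrak L$ then gives a random vector of $\mathbb R^n$ with i.i.d. entries, which we denote by the same symbol.

By Kolmogorov's criterion, regularity and Lemma 3, the paths $\bar Z,\bar M,\bar y,\bar g$ have Hölder norms for $|\cdot|$ that are bounded in probability. We refer to this as *equicontinuity*.

**Lemma 6.** *For each step size $h=T/N$, there is an operator $\mathcal X$ on this space such that $\mathcal XZ^*=y^*$ and $(\mathcal X,z,b)$ has the law of Section 2. It has two further properties.*

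1. *The error $\varepsilon=\sup_t\big(|\mathcal X\bar Z-\bar y|+|\mathcal X^*\bar g-\bar M|\big)$ satisfies $\lim_{h\to0}\limsup_d\mathbb P(\varepsilon>\delta)=0$ for every $\delta>0$.*
2. *Whp, $|\mathcal XS-\mathcal X'S|\le C_h\tau(S)$ for all $S\succeq0$.*

*Proof.* **Discretization.** By Lemma 3, choose $L$ so that whp $\|\bar W\|,\|\bar M\|\le L$ on $[0,T]$. Let $\pi$ be the Frobenius projection onto the convex set $\{\|\cdot\|\le L\}$, which is $1$-Lipschitz. The clipped drift
$$\Phi_{\mathcal A}(V)=-\pi\Big(\mathcal A^*\ell'\big(\mathcal A[\pi(V)\pi(V)^\top],z\big)\Big)\pi(V)-\nabla\Omega(V)$$
is $C$-Lipschitz for $\|\cdot\|_2$. By Lemmas 3 and 5, the drift of $\bar W$ equals $\Phi_{\mathcal A}(\bar W)+o(1)$ in this norm, uniformly in $t$.

Let $G_j$ and $\nu_j$ be unused spare variables, and let $t_j=(j-1)h$. Set $U_0=Z^*$, $V_1=W_0$ and, for $1\le j\le N$,
$$\begin{gathered}U_j=\pi(V_j)\pi(V_j)^\top+hG_j,\qquad v_j=\ell'(\mathcal AU_j,z)+h\nu_j,\\ V_{j+1}=V_j-h\,\pi(\mathcal A^*v_j)\pi(V_j)-h\nabla\Omega(V_j)+b(t_{j+1})-b(t_j).\end{gathered}$$
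This is Euler's scheme for $\Phi_{\mathcal A}$, with an $O(h)$ perturbation of the drift. Since $\|\bar W(t)-\bar W(s)\|_2\le C|t-s|^{1/2}$, Grönwall's inequality gives
$$\|U_j-\bar Z(t)\|_2+\|v_j-\bar g(t)\|_2\le C\sqrt h+o(1),\qquad t\in[t_j,t_{j+1}]. \tag{8}$$

**Causality.** Apply Gram–Schmidt in $\mathfrak M$ and $\mathfrak L$, turning $(U_j)$ into $e_0,\dots,e_N$ and $(v_j)$ into $f_1,\dots,f_N$. The fresh noise makes every residual at least $h$ for $j\ge1$, so all coefficients are bounded by $C_h$. The variables $\eta_j=Je_j$ are independent $\mathcal N(0,2)$. The matrices $\xi_j=Kf_j$ are independent copies of $\alpha^{-1/2}\mathrm{GOE}$. We claim that:

- $e_j$ is a function of $(b,G,\xi_{<j})$, and $K^*e_j\in\operatorname{span}(f_{<j})$;
- $f_j$ is a function of $(u,\nu,\eta_{\le j})$, and $J^*f_j\in\operatorname{span}(e_{\le j})$.

In each line, the first statement implies the second. For example, if $v\perp f_{<j}$, then $Kv$ is centered and independent of $e_j$, so $\mathbb E\langle e_j,Kv\rangle=0$. The first statements then follow from the recursion, by induction on $j$.

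**Concentration.** Fix $h$. The same induction shows that $e_j$ is a $C_h$-Lipschitz function of the $\xi_i$, the $G_i$ and the increments of $b$. The orthonormal coordinates of these Gaussian matrices have variance $O(d^{-2})$. The Gaussian Poincaré inequality and polarization then show that all inner products among the $e_i,\xi_i$ equal their expectations up to $o_{\mathbb P}(1)$.

The same holds among the vectors $f_i,\eta_i$. Their entries are i.i.d., with bounded fourth moments because $\ell'^2\le C\ell$.

Now apply Gram–Schmidt again, to the realized vectors, in $\mathcal S_d$ and $\mathbb R^n$. This is almost surely possible thanks to the fresh noise. It gives orthonormal families $\hat e_j=e_j+o_{\mathbb P}(1)$ and $\hat f_j=f_j+o_{\mathbb P}(1)$, with $\hat e_0=e_0$.

**Construction.** Let $\Pi_j$ project orthogonally to $\hat e_0,\dots,\hat e_j$, and $P_j$ orthogonally to $\hat f_1,\dots,\hat f_j$, with $P_{-1}=P_0=I$. Writing $(v\otimes A)S=\langle A,S\rangle v$, define
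$$\mathcal X=\sum_{j=0}^N(P_{j-1}\eta_j)\otimes\hat e_j+\sum_{j=1}^N\hat f_j\otimes(\Pi_j\xi_j)+P_N\mathcal X'\Pi_N. \tag{9}$$
Condition on $(b,G,u,\nu)$ and reveal $\eta_0,\eta_1,\xi_1,\dots,\eta_N,\xi_N$ in this order. By causality, $\hat e_j$ is known before $\eta_j$, and $\hat f_j$ before $\xi_j$. Splitting one row or one column off a Gaussian matrix gives
$$\begin{aligned}\hat f_j\otimes\Pi_j\xi_j+P_j\mathcal X'\Pi_j&\overset{\rm law}=P_{j-1}\mathcal X'\Pi_j,\\ P_{j-1}\eta_j\otimes\hat e_j+P_{j-1}\mathcal X'\Pi_j&\overset{\rm law}=P_{j-1}\mathcal X'\Pi_{j-1},\end{aligned}$$
conditionally on the variables preceding $\xi_j$ and $\eta_j$ respectively, with $\Pi_{-1}=I$.

Applying these identities from $j=N$ downward shows that $\mathcal X$ has the law of $\mathcal X'$ and is independent of $(b,u)$. Also, $\mathcal XZ^*=|Z^*|\eta_0=y^*$ exactly. This is why the channel needs no regularity.

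**Comparison.** From (9),
$$\mathcal X\hat e_j=P_{j-1}\eta_j+\sum_{i<j}\langle\xi_i,\hat e_j\rangle\hat f_i,\qquad\mathcal X^*\hat f_j=\Pi_j\xi_j+\sum_{i\le j}\langle\eta_i,\hat f_j\rangle\hat e_i .$$
The projections change $\eta_j$ and $\xi_j$ by $o_{\mathbb P}(1)$, because $\mathbb E[\eta_jf_i]=0$ for $i<j$ and $\mathbb E\langle\xi_j,e_i\rangle=0$ for $i\le j$. By concentration and causality, the two sums equal $K^*e_j$ and $J^*f_j$ up to $o_{\mathbb P}(1)$. By linearity,
$$\mathcal XU_j=\mathcal AU_j+o_{\mathbb P}(1),\qquad\mathcal X^*v_j=\mathcal A^*v_j+o_{\mathbb P}(1).$$
Together with (8), Lemma 5 and Markov's inequality, this proves part 1 at each fixed time. Equicontinuity gives the supremum.

Finally, expanding the projections in (9) writes $\mathcal X-\mathcal X'$ as a sum of $O(N^2)$ terms $v\otimes A$. Each $A$ is one of $\hat e_j$, $\xi_j$ or $\mathcal X'^*\hat f_j$. The last two are multiples of GOE matrices, and $\hat e_j$ is a bounded combination of the $U_i$. So whp $|v|,\|A\|\le C_h$, and part 2 follows from $|\langle A,S\rangle|\le\|A\|\tau(S)$. ∎

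### C.3 Stability

Let $h=h_d\to0$ slowly enough that $\varepsilon\to0$ in probability. We show that this coupling, called the final one, satisfies Theorem 1.

**Lemma 7.** *There are $\rho,c>0$ and, for every $p>0$, a constant $C_p$ such that, with probability at least $1-p-o(1)$,*
$$\langle\ell''(x,z),(\mathcal XS)^2\rangle\ge c|S|^2-C_p\tau(S)^2 \tag{10}$$
*for all $S\succeq0$ and all $x\in\mathbb R^n$ within distance $\rho$ of the path $\bar y$.*

*Proof.* Let $V$ solve $dV=\Phi_{\mathcal X}(V)\,dt+db$ from $W_0$, and set $y^\pi=\mathcal X[\pi(V)\pi(V)^\top]$. This path depends only on $(\mathcal X,z,b)$. In every coupling of Lemma 6, whp $\Phi_{\mathcal X}$ is $C$-Lipschitz and $\bar W$ solves the same equation up to a drift error $C\varepsilon$. Hence $\sup_t|y^\pi-\bar y|\le C\varepsilon$ whp.

First use a fixed $h$. At a fixed time $t$, the vector $w=\ell''(\bar y(t),z)$ is independent of $\mathcal X'$ and has average $\gamma(t)/2+o_{\mathbb P}(1)$. Since $\ell''$ is Lipschitz, Lemma 4 gives (10) for $\mathcal X'$, whp, on a ball of some radius $4\rho$ around $\bar y(t)$. Neither $\rho$ nor $c$ depends on $h$ or $t$. Replacing $\mathcal X'$ by $\mathcal X$ costs $C_h\tau(S)|S|$, which is absorbed by halving $c$ and enlarging the other constant.

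Take a fine time grid and a small fixed $h$, both depending on $p$. With probability at least $1-p-o(1)$, inequality (10) then holds within $3\rho$ of the whole path $\bar y$, and within $2\rho$ of $y^\pi$. The last statement concerns only $(\mathcal X,z,b)$, so it has the same probability in the final coupling. There, $\sup_t|y^\pi-\bar y|\le\rho$ whp. ∎

*Proof of Theorem 1.* Fix $p$, on which constants may now depend. We work on the event where (10) holds, $\varepsilon\le1$, and $\|\mathcal X\|,\|\bar W\|,\|\bar M\|,|\bar g|\le C$. Set
$$D=W-\bar W,\qquad S=DD^\top,\qquad\sigma=|S|,\qquad\delta=|D|+\varepsilon .$$
Note that $|D|^2=\tau(S)\le\sigma$. Choose a constant $\sigma_0\le1$ with $\sigma_0\|\mathcal X\|\le\rho$. Let $t_*$ be the first time at which $\sigma=\sigma_0$, or $T$ if there is none.

**Distance between the weights.** On $[0,t_*]$, the bound on $\|\bar W\|$ gives $Z-\bar Z=S+O(|D|)$ and $WD^\top=S+O(|D|)$. Consequently,
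$$y=\bar y+\mathcal XS+O(\delta),\qquad M-\bar M=\mathcal X^*\big(\ell'(\bar y+\mathcal XS,z)-\bar g\big)+O(\delta).$$
The Brownian terms cancel in $D$, so
$$\begin{aligned}\frac12\frac d{dt}|D|^2&=-\langle M-\bar M,WD^\top\rangle-\langle\bar M,S\rangle-\langle\nabla\Omega(W)-\nabla\Omega(\bar W),D\rangle\\&\le-\big\langle\ell'(\bar y+\mathcal XS,z)-\bar g,\ \mathcal XS\big\rangle+C\delta(\sigma+\delta)\\&\le-c\sigma^2+C\delta^2 .\end{aligned}$$
The last line uses (10) along the segment from $\bar y$ to $\bar y+\mathcal XS$, together with $\tau(S)^2\le|D|^2$. By Grönwall's inequality,
$$\sup_{t\le t_*}|D|^2+\int_0^{t_*}\sigma^2dt\le C\varepsilon^2. \tag{11}$$

**Excluding short excursions.** It remains to bound $\sigma$ at every time. Expand the loss to second order around $\bar y$. The linear term is small, since $|\langle\bar g,\mathcal XS\rangle|\le\|\bar M\||D|^2+\varepsilon\sigma$. So (10) and (11) give
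$$c\sigma^2-C\varepsilon\le\mathcal L(y)-\mathcal L(\bar y)\le C\sigma^2+C\varepsilon\qquad\text{on }[0,t_*]. \tag{12}$$
The loss cannot rise quickly. Indeed, Itô's formula gives
$$d\mathcal L(y)=\Big(-\langle MW,MW+\nabla\Omega\rangle+\frac1{\beta n}\sum_k\ell''(y_k,z_k)|X_kW|^2+\frac{m\,\tau(M)}{2\beta d}\Big)dt+\langle MW,db\rangle. \tag{13}$$
Condition on the data, for which whp $\|\mathcal X\|$, $\max_k\|X_k\|$ and $|\ell'(0,z)|$ are bounded. Stop (1) when $|Z|$ reaches a constant larger than its bound on $[0,t_*]$. Until then, $|W|$ and $|M|$ are bounded, so the drift in (13) is at most $C$. The martingale has quadratic variation $O(d^{-3/2})$, because its rate is $|MW|^2/(\beta d^2)$ and $|MW|^2\le\sqrt d\,|M|^2|Z|$. Thus, uniformly in $s\le t\le t_*$,
$$\mathcal L(y(t))\le\mathcal L(y(s))+C(t-s)+o_{\mathbb P}(1).$$

For each $t\le t_*$, (11) provides $s\in[t-\varepsilon,t]$ with $\sigma(s)^2\le C\varepsilon$; take $s=0$ if $t<\varepsilon$. Applying (12) at both $s$ and $t$,
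$$c\,\sigma(t)^2\le C\varepsilon+\mathcal L(\bar y(s))-\mathcal L(\bar y(t))+o_{\mathbb P}(1).$$
By equicontinuity, the right side is $o_{\mathbb P}(1)$ uniformly in $t$. On our event, therefore, $t_*=T$ up to a vanishing probability, and $|D|$, $|Z-\bar Z|$ and $|y-\bar y|$ tend to zero uniformly. Since $p$ is arbitrary, the first assertion follows.

**Averaged quantities.** By (8), $|\bar Z(t)-Z^*|$ is within $C\sqrt h+o(1)$ in $L^2$ of $|U_j-U_0|$, which concentrates for every fixed $h$. So it concentrates too. The loss $\mathcal L(\bar y(t))$ is an average of i.i.d. variables with bounded variance. This proves (7) at fixed times, and equicontinuity makes it uniform. ∎

## D Existence of Regular Solutions

### D.1 A Truncated Fixed Point

Fix $T$ and a large constant $A$. Consider the triples $x=(C_Z,m_Z,R_Z)$ that define a valid covariance for $(\zeta,y^*)$ in (4) and have $C^{1/2}$ norm at most $A'$. They form a convex set, compact for the uniform norm. Put
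$$\Theta(t)=C_Z(t,t)+\int_0^tR_Z(t,s)^2ds,\qquad\chi(t)=\max(1,\Theta(t)/A)^{-1/2}.$$
Define a map $x\mapsto x'$ as follows.

1. Multiply $\zeta(t)$, $m_Z(t)$ and $R_Z(t,\cdot)$ by $\chi(t)$, and solve (3).
2. Compute $\mathcal K_Z,\Gamma,r$ from (5) and (6), and replace $\gamma$ by $\max(\gamma,1/A)$.
3. Solve (2), and compute $x'$ from (5) and (6).

In this subsection, $C$ depends on $A$ and $T$ but not on $A'$.

By Cauchy–Schwarz and Grönwall, $\|\bar y(t)\|_2\le C$, and the linear response of (3) to a shift $\psi$ satisfies $|\delta\bar y(t)-\psi(t)|\le C\|\psi\|_{L^2}$. Hence $\mathcal K_Z$, $r$ and $\int_0^t\Gamma_0(t,s)^2ds$ are bounded by $C$. The kernel $\Gamma_0(t,s)$ equals $2\mathbb E[\ell''(\bar y(t),z)k(t,s)]$, where $k$ is the Volterra resolvent of $-\frac2\alpha\chi(t)R_Z(t,s)\ell''(\bar y(s),z)$. Since $\ell''$ is Lipschitz, all coefficients of (2) are Hölder continuous uniformly in $d$. So Lemma 3 applies, with constants independent of $A'$.

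The response of $\bar W(t)$ to a shift $\psi S_a$ is $\int_0^tD_a(t,s)\psi(s)\,ds$. Here $D_a(\cdot,s)$ vanishes before time $s$, starts at $S_a\bar W(s)$, and solves the linearization of (2):
$$\dot D_a=-\bar MD_a-\Big(\int\Gamma(t,dt')\,(D_a\bar W^\top+\bar WD_a^\top)(t')\Big)\bar W-\nabla^2\Omega(\bar W)D_a .$$
The coefficients are $O(\theta)$, so Grönwall's inequality gives $\|D_a\|_F\le e^{C\theta}$. It also shows that moving either time argument from $t$ to $t'$ changes $D_a$ by at most
$$e^{C\theta}\big(|t-t'|^{1/2}+\|b(t)-b(t')\|\big).$$
The increments of $\bar W$ obey the same bound in operator norm. By Lemma 3, $\mathbb E\,e^{C\theta}$ is bounded. We may therefore differentiate under the expectation in (6), and $x'$ has $C^{1/2}$ norm at most $C$. We take $A'$ to be this constant.

The map is continuous. Indeed, uniformly convergent covariances with bounded Hölder norms give Gaussian paths that converge in law. The solutions of (2), (3) and their linearizations depend continuously on paths and coefficients. The bounds above give uniform integrability.

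Schauder's theorem now provides a fixed point. It is a regular solution for as long as $\Theta\le A$ and $\gamma\ge1/A$. Under the hypothesis of part 1 of Proposition 2, a large $A$ gives $\Theta(0)\le A/2$ and $\gamma(0)\ge2/A$. Uniform Hölder continuity then proves part 1.

### D.2 The Strongly Convex Setting

**Moments of the training dynamics.** Write $g=\ell'(y,z)$. The assumptions on $\ell$ give
$$\langle g,y\rangle\ge-2\mathcal L(0),\qquad|g|^2\le C\mathcal L(y),\qquad|y|^2\le C(\mathcal L(y)+\mathcal L(0)).$$
Let $F=1+\mathcal L(0)+\mathcal L(y)+|W|^2$ and $\Lambda=C(1+\|\mathcal X\|^2+\max_k\|X_k\|^2)$. By (13) and the identity $\langle MW,W\rangle=\langle g,y\rangle$, the drift of $F$ is at most $-\frac12|MW|^2+\Lambda F$. Its quadratic variation has rate at most $C(|MW|^2+|W|^2)/d^2$.

For fixed $q\ge1$ and large $d$, the drift of $F^q$ is thus at most $2q\Lambda F^q$. The variable $\Lambda$ has bounded exponential moments, and $F(0)\le C(\Lambda+\mathcal L(0))$. So every moment of $F(t)$ is bounded on $[0,T]$.

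Lemma 4 with $w\equiv1$ gives $|Z|^2\le C(|y|^2+|W|^4)$, except on an event of probability $e^{-cd^2}$. On that event we use $|Z|^2\le d|W|^4$. Hence
$$\sup_{t\le T}\mathbb E\big[|Z(t)|^4+\mathcal L(y(t))^2\big]\le C. \tag{14}$$
This uniform integrability allows us to take expectations in (7).

**The truncation is inactive at positive temperature.** Let $\beta<\infty$. Strong convexity ensures $\gamma\ge1/A$ for large $A$. Suppose that, along a subsequence, $\Theta$ first reaches $A$ at times $t_d\to t_\infty\le T$. Fix $t<t_\infty$. Theorem 1 and (14) give $C_Z(s,s)\le C$ for $s\le t$ and large $d$, with $C$ independent of $A$.

Shifting $\mathcal H$ by $\lambda\psi S_a$ amounts to adding the drift $\lambda\sqrt{\beta d}\,\psi S_a\bar W$ to $B$. By Lemma 3, Novikov's condition holds for small $\lambda$. Girsanov's theorem, summed over $a$, gives
$$\int_0^tR_Z(t,s)\psi(s)\,ds=\frac{\sqrt{\beta d}}{d^2}\,\mathbb E\operatorname{tr}\Big(\bar Z(t)\int_0^t\psi\,dB\,\bar W^\top\Big)\le\Big(\beta\,C_Z(t,t)\int_0^t\psi^2\,\mathbb E|\bar W|^2ds\Big)^{1/2}.$$
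Since $\mathbb E|\bar W(s)|^2\le C_Z(s,s)^{1/2}$, we obtain $\Theta(t)\le C'$, with $C'$ independent of $A$. Let $t\uparrow t_\infty$ and use the uniform Hölder bound on $\Theta$. This gives $A\le C'$, which is false for large $A$. The fixed point is therefore a regular solution on all of $[0,T]$, and Proposition 2 is proved. ∎
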